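\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\Eff}{\mathsf{Effgap}}
\newcommand{\PA}{\mathrm{PartyA}}
\newcommand{\Pop}{\mathrm{Pop}}
\newcommand{\mwvp}{\textnormal{\textsc{Min-wvp}}}

\title{Minimizing the efficiency gap on rectilinear polygons:\\ how short can the hardness proof be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The efficiency gap quantifies partisan gerrymandering by comparing the votes that two parties waste. Suppose that a rectilinear polygon $\cP$, made of $|\cP|$ cells with vote counts written in binary, is to be cut into $\kappa$ connected districts of exactly equal population, where $2\le\kappa\le\eps|\cP|$ for a constant $\eps<1$. Chatterjee, DasGupta, Palmieri, Al-Qurashi and Sidiropoulos proved in~\cite{CDPAS} that, unless $\PP=\NP$, no polynomial-time algorithm approximates the least efficiency gap within any factor. This article simplifies their proof:
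\begin{enumerate}[label=$\triangleright$]
\item
We prove the theorem in full by a reduction in which one party has exactly a quarter of the votes. The efficiency gap is then proportional to the number of its seats, and soundness follows from looking at a single district. As in the original, every instance comes with a valid district map.
\item
For algorithms that must output a map and are not handed one, we note that a few lines suffice and no efficiency gap has to be evaluated.
\end{enumerate}
\end{abstract}

\section{Introduction and Motivation}

A party that draws the district boundaries can arrange for its opponent to waste votes, either on losing candidates or on needlessly large majorities. The \emph{efficiency gap} of McGhee~\cite{M14} and of Stephanopoulos and McGhee~\cite{SM15} measures this kind of gerrymandering by the difference between the wasted votes of the two parties. Chatterjee, DasGupta, Palmieri, Al-Qurashi and Sidiropoulos formalized the task of minimizing it as the problem \mwvp$_\kappa$, and proved that the problem has no approximation algorithm of any ratio unless $\PP=\NP$~\cite[Theorem~4]{CDPAS}.

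Their reduction starts from PARTITION and uses a grid with three rows. Becker, Lari, Lucertini and Simeone~\cite{BLLS} had shown earlier that balancing the weights of two connected parts is $\NP$-hard on such grids. Chatterjee and DasGupta~\cite{CD19} later treated approximately equal populations and the seat-vote equation, and Chuang, Hanguir and Stein~\cite{CHS} used a similar three-row layout for competitive districts. Kueng, Mixon and Villar~\cite{KMV} obtained hardness in a different geometric model from planar 3-SAT. The last three papers all insist on instances for which \emph{some} valid map is easy to find. The reduction in~\cite{CDPAS} has this property, and our main proof keeps it.

\subsection{Informal Overview of Our Contribution and Its Significance}

The total efficiency gap is the absolute value of a signed sum, so the contribution of one district may be cancelled by the others. The proof in~\cite{CDPAS} accordingly accounts for every district. It first argues that the padding cells form districts of their own, which reduces the problem to $\kappa=2$. It then determines both remaining districts in a negative instance, and evaluates the signed sum separately for negative and positive instances.

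We choose the votes so that nothing can cancel. When Party~A has exactly a quarter of the votes, the gap is proportional to the number of districts it wins (Section~\ref{sec-math}). In Section~\ref{sec-hard} we place its voters in $\kappa$ equal groups and keep them out of the cells that encode PARTITION. One group loses a district and two groups win it. This has the following effects.
\begin{enumerate}[label=$\triangleright$]
\item
Soundness is a head count in \emph{one} district. It needs no reduction to $\kappa=2$, no connectivity argument, and no information about the other districts.
\item
Completeness needs no signed sum, since every district receives one group.
\item
A valid map is obtained by straight vertical cuts, and one polygon serves for all $\kappa$ in the range.
\end{enumerate}
Section~\ref{sec-novotes} strips the construction further for algorithms that have to find a map unaided.

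\subsection{Some Remarks and Explanations Regarding the Technical Content of This Paper}

\begin{enumerate}[label=$\blacktriangleright$,leftmargin=*]
\item
The only outside result we use is the $\NP$-completeness of PARTITION~\cite{K72,GJ79}: \emph{given positive integers $a_1,\dots,a_n$ in binary with sum $S$, decide whether $\sum_{j\in J}a_j=S/2$ for some $J\subseteq\{1,\dots,n\}$}.
\item
The three rows with the numbers in the middle, the two heavy corners, and the padding by district-sized cells are taken from~\cite{CDPAS}. Our contribution is the assignment of votes and the shorter analysis it allows.
\item
Lemma~\ref{lem-quarter} is a special case of the seats-votes formula for the efficiency gap~\cite{M14,SM15}, which also appears as~\cite[Lemma~1]{CDPAS}. Benad\`e, Ho-Nguyen and Hooker~\cite{BHH}, for example, point out that minimizing the gap leaves a party with $25\%$ of the votes without seats. We include the two-line proof.
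\end{enumerate}

\section{Formalization of the Optimization Problem}

We use the model of~\cite{CDPAS} unchanged. A rectilinear polygon $\cP$ without holes consists of $|\cP|$ unit cells of a grid. Each cell carries a pair $(\alpha,\beta)$ of non-negative integers, written in binary, which count its voters for Party~A and Party~B. A \emph{district} is a set $\cQ$ of cells that is connected through shared sides. We write $\PA(\cQ)$ for the sum of $\alpha$ over $\cQ$, and $\Pop(\cQ)$ for the sum of $\alpha+\beta$. Party~A \emph{wins} $\cQ$ if $\PA(\cQ)\ge\frac12\Pop(\cQ)$, so ties go to Party~A. The difference of wasted votes in $\cQ$ is
\[
\Eff(\cQ)=
\begin{cases}
2\,\PA(\cQ)-\frac32\Pop(\cQ), & \text{if Party~A wins $\cQ$,}\\[3pt]
2\,\PA(\cQ)-\frac12\Pop(\cQ), & \text{otherwise.}
\end{cases}
\]

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\begin{description}[itemsep=2pt]
\item[Problem name:] \mwvp$_\kappa$.
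\item[Input:] $\cP$, its vote counts, and an integer $2\le\kappa\le|\cP|$.
\item[Valid solution:] a \emph{$\kappa$-equipartition}, that is, a partition of $\cP$ into districts $\cQ_1,\dots,\cQ_\kappa$, each of population $\Pop(\cP)/\kappa$.
\item[Assumption:] a valid solution exists.
\item[Objective:] minimize the \emph{gap} $\bigl|\sum_{j=1}^{\kappa}\Eff(\cQ_j)\bigr|$.
\item[Notation:] $\opt_\kappa(\cP)$ is the least gap of a valid solution.
\end{description}
\end{minipage}}
\end{center}

\section{A Mathematical Property of Efficiency Gaps: A Quarter of the Votes}
\label{sec-math}

\begin{lemma}\label{lem-quarter}
If $\PA(\cP)=\frac14\Pop(\cP)$, then a $\kappa$-equipartition in which Party~A wins $z$ districts has gap $z\cdot\Pop(\cP)/\kappa$.
\end{lemma}

\begin{proof}
The terms $2\,\PA(\cQ_j)-\frac12\Pop(\cQ_j)$ add up to $2\,\PA(\cP)-\frac12\Pop(\cP)=0$. Each district won by Party~A contributes a further $-\Pop(\cP)/\kappa$.
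\end{proof}

\section{Approximation Hardness Result for \mwvp$_\kappa$}
\label{sec-hard}

A \emph{$\rho$-approximation algorithm} runs in polynomial time and returns a valid solution of gap at most $\rho\cdot\opt_\kappa(\cP)$. The finite ratio $\rho\ge1$ may depend on the instance. Part~(a) below is~\cite[Theorem~4]{CDPAS}, and part~(b) spells out the reduction behind it.

\begin{theorem}\label{thm-main}
Fix a rational $\eps\in(0,1)$.
\begin{description}
\item[(a)]
Unless $\PP=\NP$, the problem \mwvp$_\kappa$ has no $\rho$-approximation algorithm, for any $\rho$ and any $\kappa$ in the range $2\le\kappa\le\eps|\cP|$.
\item[(b)]
Given an instance $a_1,\dots,a_n$ of PARTITION and integers $N\ge 3(n+1)/(1-\eps)$ and $2\le\kappa\le\eps N$, one can construct an instance $\cP$ with $|\cP|=N$, together with a $\kappa$-equipartition, in time polynomial in $N$ and the input length. If PARTITION has a solution then $\opt_\kappa(\cP)=0$, and otherwise $\opt_\kappa(\cP)=\Pop(\cP)/\kappa>0$.
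\end{description}
\end{theorem}

\begin{remark}
Since $N$ is chosen before $\kappa$, the number of districts in~(a) can be a constant or a prescribed function of $|\cP|$, such as $\lfloor\eps|\cP|\rfloor$.\footnote{The function need not even be efficiently computable for~(a). Run the algorithm, cut off at its time bound, for every $2\le\kappa\le\eps N$, and accept if some run returns a valid solution of gap $0$.} By~(b), hardness persists if the algorithm is given a valid solution to start from, as in local search, or is asked only to estimate the value $\opt_\kappa(\cP)$ within a factor $\rho$.
\end{remark}

\noindent\textbf{Proof of Theorem~\ref{thm-main}.}
Part~(a) follows from~(b) with $N=O(n)$, because a $\rho$-approximation algorithm returns gap $0$ exactly when the optimum is $0$. We prove~(b).

Let $S=a_1+\dots+a_n$. Take a rectangle with three rows and with columns $0,1,\dots,n$. Form $\cP$ by extending its top row to the right by $N-3(n+1)\ge\eps N\ge\kappa$ cells, and call the last $\kappa-2$ of these \emph{full}. Assign votes as follows (see Fig.~\ref{fig}(A)):
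\[
\begin{array}{ll}
(S,S) & \text{to the top cell $u$ and to the bottom cell $v$ of column $0$,}\\
(0,4a_j) & \text{to the middle cell of column $j$, for $1\le j\le n$,}\\
(S,3S) & \text{to each full cell,}
\end{array}
\]
and leave all other cells empty. Then $\PA(\cP)=\kappa S$ and $\Pop(\cP)=4\kappa S$. So in a valid solution every district has population $4S$, and by Lemma~\ref{lem-quarter} \emph{the gap is $4S$ times the number of districts won by Party~A}.

One valid solution consists of column $0$, the full cells taken singly, and the rest of $\cP$ (see Fig.~\ref{fig}(B)). Party~A wins only column $0$, so $\opt_\kappa(\cP)\le4S$.

\medskip
\noindent\textbf{Proof of soundness.}
Suppose that PARTITION has no solution. In any valid solution, the district containing $u$ has exactly $2S$ voters outside $u$. A full cell is too large to be among them, and no subset of the numbers $4a_j$ adds up to $2S$. So this district contains $v$, and Party~A wins it with $2S$ of the $4S$ votes. Hence $\opt_\kappa(\cP)=4S=\Pop(\cP)/\kappa$.

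\medskip
\noindent\textbf{Proof of completeness.}
Suppose that $\sum_{j\in J}a_j=S/2$. Take the full cells singly, join the bottom row with the middle cells of the columns in $J$, and let the remaining cells form the last district (see Fig.~\ref{fig}(C)). Each of the last two districts is a row with cells attached to one side, so it is connected and has no holes, and its population is $2S+2S$. Party~A has only $S$ of the $4S$ votes in every district and wins none. Hence $\opt_\kappa(\cP)=0$.\qed

\begin{figure}[htbp]
\centering
\renewcommand{\arraystretch}{1.2}
(A)\quad
$\begin{array}{|c|c|c|c|c|c|c|}
\hline
(6,6) & & & & \phantom{(0,0)} & \phantom{(0,0)} & (6,18)\\ \hline
 & (0,4) & (0,8) & (0,12)\\ \cline{1-4}
(6,6) & & & \\ \cline{1-4}
\end{array}$

\bigskip
(B)\quad
$\begin{array}{|c|c|c|c|c|c|c|}
\hline
1&2&2&2&2&2&3\\ \hline
1&2&2&2\\ \cline{1-4}
1&2&2&2\\ \cline{1-4}
\end{array}$
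\qquad\quad
(C)\quad
$\begin{array}{|c|c|c|c|c|c|c|}
\hline
2&2&2&2&2&2&3\\ \hline
2&2&2&1\\ \cline{1-4}
1&1&1&1\\ \cline{1-4}
\end{array}$
\caption{\label{fig}The construction for $(a_1,a_2,a_3)=(1,2,3)$, $N=15$ and $\kappa=3$. (A)~The votes. (B)~The districts of the solution that always exists, with gap $24$. (C)~The districts for $J=\{3\}$, with gap $0$.}
\end{figure}

\section{The Case of Algorithms That Are Not Given a Valid Solution}
\label{sec-novotes}

Part~(a) of Theorem~\ref{thm-main}, taken alone, has a still shorter proof. It applies the standard observation that a problem cannot be approximated if its valid solutions are hard to find. The hardness in question is essentially that of Becker et al.~\cite{BLLS}, and we prove it directly.

\begin{proof}[Second proof of Theorem~\ref{thm-main}(a)]
In the same polygon, put $2a_j$ voters in the middle cell of column $j$ for $1\le j\le n$, put $S$ voters in each full cell, and leave all other cells empty. Their parties do not matter. Every district must now have population $S$. In a valid solution, a district without a full cell yields a solution of PARTITION. Conversely, a solution of PARTITION yields a valid solution by the partition used for completeness above. So we can decide PARTITION by running the approximation algorithm, cut off at its polynomial time bound, and accepting exactly when it outputs a valid solution.
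\end{proof}

On positive instances the assumption of \mwvp$_\kappa$ holds, and on negative instances the argument asks nothing of the algorithm. This second proof does not give part~(b), which is what shows that the efficiency gap is itself a source of hardness.

\section{Conclusion and future research}

The inapproximability theorem of~\cite{CDPAS} comes down to a single question: can two given cells be placed in different districts? Our main proof, like the original one, relies on large vote counts, empty cells, exactly equal populations and the rule for ties. Chatterjee and DasGupta~\cite{CD19} study models that relax some of these features. It would be interesting to know whether Lemma~\ref{lem-quarter} shortens the proofs there as well.

\end{document}
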